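# The Value of Unsequenced Cells: Sharp Limits for Learning a Consensus Sequence from a Large Scale Screen

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large screen records the activity of $N$ cells and sequences only $n$ of them. Weinstein, Slabodkin, Gollub and Wood train on both kinds of cell. In their binary theory, the unsequenced cells supply one number, the hit rate. We determine how much more a graded readout and an optimized library can extract, in the following model. Activity is the number of matches to an unknown, uniformly random consensus of length $d$ over $A\ge3$ letters, plus Gaussian noise of fixed variance. The library is a known mixture of at most $K$ product distributions, chosen before the screen. Let $\kappa=\log\min(K,N)$ and $s^2=d(A-1)/A^2$. As $d\to\infty$ with $A$ fixed, $\log d=o(\kappa)$ and $n\log N=o(d)$, the largest possible information gain is

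$$(1+o(1))\min\Big\{d\log A,\ \ n\log N+s\sqrt{2\kappa}\,\big(\log N-\kappa/3\big)\Big\}.$$

The upper bound covers every adaptive choice of cells to sequence, and a library with Zipf-like abundances attains it. With an unrestricted library and unlimited computation, recovery with *no sequencing at all* has a sharp threshold at $\log N\sim c_Ad^{1/3}$, for an explicit constant $c_A$. With $K=d^a$ and fixed $a\ge5$, the requirement rises to $\log N=\Theta(\sqrt{d/\log d})$.

---

Sorting a cell is much cheaper than sequencing it. Most observations in a large screen are therefore activities with no sequence attached. When the library distribution is known, these observations still constrain the sequence-to-activity map, because the map must reproduce their histogram.

The LeaVS method of Weinstein et al. [1] uses this constraint together with a selective choice of cells to sequence. Its theory treats binary activity, a given library, and infinitely many sorted cells. Its objective also applies to graded activity, where the histogram is much richer. This raises the question of how far the method can be improved, and whether the histogram could replace sequencing altogether.

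We answer this question for a basic additive landscape. We bound the information gain of every library and every measurement rule, and we construct a design that meets the bound, including its leading constant, when $n\log N=o(d)$ and the budgets $K$ and $N$ are superpolynomial in $d$.

## 1 Problem Setup and Approach

Sequences lie in $[A]^d$. The unknown parameter is a consensus $\theta\in[A]^d$, and $g_\theta(x)=\#\{j:x_j=\theta_j\}$ counts matches to it. We call a value of $g_\theta$ a *level*. A *design* has three steps.

1. Choose a library $\mathrm p(x)$ that is a mixture of at most $K$ product distributions, called *wells*, as in stochastic synthesis [2, 3]. A well may hold a single sequence, so $K=\infty$ permits any library.
2. Give $N$ cells independent draws $x_i\sim \mathrm p$. Observe $y_i=g_\theta(x_i)+\sigma\xi_i$, with independent standard normal $\xi_i$. The well that supplied a cell is not observed.
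3. Reveal $x_i$ for at most $n$ cells. Each choice may depend on all the activities and on the sequences already revealed.

Write $\mathcal D$ for the resulting data. Logarithms are natural, and we set

$$L=\log N,\quad \kappa=\log\min(K,N),\quad \mu=\frac dA,\quad s^2=\frac{d(A-1)}{A^2},\quad H_0=d\log A .$$

Let $b(u)$ be the $\mathrm{Binomial}(d,1/A)$ mass function. Let $P_\theta(u)=\mathrm p\{x:g_\theta(x)=u\}$ be the library's histogram of levels.

**Baseline.** Suppose the assay reports only whether $y_i$ exceeds a fixed threshold. Then no design gains more than $\log(N+1)+n\log(2N)$ nats (Appendix A.2). The unsequenced cells are worth at most about one sequenced cell, and learning $\theta$ from them alone requires $\log N$ of order $d$.

**Using the whole histogram.** With a graded readout, each $P_\theta(u)$ is a separate measurement. A uniform library wastes these measurements, since it has $P_\theta=b$ for every $\theta$. The task is to make the histogram as sensitive to $\theta$ as possible, without knowing $\theta$.

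**Contributions.** We construct such a library (Section 3). Under the asymptotic conditions of Section 4, we find the optimal information gain (Theorem 1) and the sharp threshold for learning without sequencing (Theorem 2). We also find the order of the threshold for polynomially many wells (Proposition 3).

## 2 Related Work

The closest work is [1], from which we take the sampling scheme and the likelihood. Like that paper, we compare designs by information gain [4]. Sequencing the extremes of a graded trait is the classical idea of selective genotyping [5]. Jakobsen and Weinstein [3] design mixtures for assays that return average activity. One of their examples encodes a whole activity map in the digits of a noiseless average. We also use abundances as a code, but our precision is limited by the number of cells.

When all tested sequences are known and there is no noise, our model is coin weighing or Mastermind [6, 7]. In that setting, $(2+o(1))d/\log_Ad$ nonadaptive tests are necessary and sufficient [8]. Our union bound over competing consensus sequences follows the random design argument of [6]. Identifying every vertex of a graph from an exact, unordered list of distances is the multiset dimension problem [9]. We instead observe samples from a weighted library and work under a prior. Regression with unmatched covariates and responses is studied in [10, 11], where the covariate distribution is given rather than optimized.

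A histogram of $N$ samples carries about $\frac12\log N$ nats per free coordinate. This principle underlies capacity results for permutation channels [12, 13], where a sender who knows the message chooses the histogram. Here one library must serve for every $\theta$, so those codes are unavailable.

Our upper bound uses the covering method of [13, 14] and the Fourier truncation of Bernoulli sums in [15]. Covering each well separately gives a bound linear in $K$. We cover the mixture directly and obtain the exact dependence on $\log K$.

## 3 Method

### 3.1 Library

Fix $\varepsilon\in(0,1/4)$. Put $m=\min(K,N^{1-2\varepsilon})$ and $J=\lfloor\log_2m\rfloor-3$.

Independently for each layer $\ell=0,\dots,J$, draw a $\mathrm{Poisson}(2^\ell)$ number of uniform sequences. Give each an independent weight, uniform on $[0,2^{-\ell}]$. Call the resulting collection the *list*, and let $W$ be its total weight.

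Half of the library is a single uniform well. The other half is the list, with abundances proportional to the weights. We call the list *regular* if it has between $1$ and $m-1$ entries and $W\le d$. An irregular list is replaced by the uniform distribution. The realized library is known to the learner.

The $j$th most abundant listed sequence has abundance roughly proportional to $1/j$. A level $u$ is first reached by the layer with about $1/b(u)$ sequences, whose weights are about $b(u)$. Thus $P_\theta(u)$ fluctuates on nearly the scale of its mean, at common and rare levels alike.

### 3.2 Allocation and training

Set $t=s\sqrt{2(1-\varepsilon)L}$. Sequence the first $n$ cells that pass the gate

$$y\ \ge\ \mu+t+2\sigma\sqrt L,$$

or all of them if fewer pass. This is the positives-only allocation of [1], with the hit rate tuned to about $N^{-1+\varepsilon}$.

We estimate $\theta$ by maximizing the LeaVS objective,

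$$\underbrace{\sum_{i\text{ sequenced}}\log \mathrm p_\theta(y_i\mid x_i)}_{\mathcal L_{xy}(\theta)}\ +\ \underbrace{\sum_{i\text{ unsequenced}}\log\sum_x\mathrm p_\theta(y_i\mid x)\,\mathrm p(x)}_{\mathcal L_y(\theta)} .$$

Selection depends only on observed quantities, so this is the log likelihood up to a constant. Under a uniform prior, its maximizer has the highest recovery probability of any estimator.

## 4 Theory

### 4.1 Consensus activity

**Assumption 1 (Model).** The consensus $\theta$ is uniform on $[A]^d$. The alphabet size $A\ge3$ and the known noise level $\sigma\ge0$ are fixed, and $d\to\infty$.

**Assumption 2 (Large budgets).** $\log d=o(\kappa)$.

Let $\mathcal I^*$ be the supremum of the mutual information $I(\theta;\mathcal D)$ over all designs with budgets $(K,N,n)$. Define

$$V=V(N,K)=s\sqrt{2\kappa}\,\Big(L-\frac\kappa3\Big).$$

### 4.2 Optimal information gain

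**Theorem 1 (Value of a screen).** *Under Assumptions 1 and 2,*

$$\mathcal I^*\le(1+o(1))\min\{H_0,\ nL+V\}.$$

*If also $nL=o(d)$, then $\mathcal I^*=(1+o(1))\min\{H_0,\ nL+V\}$.*

The proof is in Appendix A.6. The two summands correspond to the two terms of the objective.

To see where $V$ comes from, consider a level $u$. For every library it holds $Nb(u)$ cells on average, with sampling error about $\sqrt{Nb(u)}$. It can therefore carry about $\frac12\log(Nb(u))$ nats. With high probability, the means of the wells lie within about $s\sqrt{2\log K}$ of $\mu$. More distant levels are reached only by wells of large variance, whose histograms are too smooth to carry much information. Summing over the remaining occupied levels gives $V$.

The theorem has two consequences for design in this regime. First, sequencing only positives remains optimal to first order, even among adaptive rules that see graded activities. Second, the histogram benefits from the number of wells, and not from the number of distinct sequences they produce. All but one of our wells hold a single sequence.

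When $K\ge N$ and the information has not reached $H_0$, the unsequenced cells are worth $V/L=\frac23s\sqrt{2L}$ optimally chosen sequenced cells. The screen reaches about $2s\sqrt{2L}$ levels. So each level is worth, on average, one third of a sequenced cell.

### 4.3 Learning without sequencing

**Theorem 2 (Recovery threshold).** *Let Assumptions 1 and 2 hold, and fix $\delta>0$.*

1. *If $V\ge(1+\delta)H_0$, there is a library for which, with $n=0$, the maximizer of $\mathcal L_y$ equals $\theta$ with probability tending to one.*
2. *If $V\le(1-\delta)H_0$ and $nL=o(d)$, every design and estimator recovers $\theta$ with probability tending to zero.*

For unrestricted libraries, solving $V=H_0$ places the threshold at

$$\log N=(c_A+o(1))\,d^{1/3},\qquad c_A=\left(\frac{9A^2\log^2A}{8(A-1)}\right)^{1/3}.$$

For example, $c_4\approx2.26$ and $c_{20}\approx5.97$. A graded readout thus reduces the required $\log N$ from order $d$ to order $d^{1/3}$. No library lowers the constant, even with the help of $o(d^{2/3})$ sequenced cells.

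When $\log d\ll\log K\le c_Ad^{1/3}$, the threshold is instead

$$\log N=(1+o(1))\left(\frac{d\log A}{s\sqrt{2\log K}}+\frac{\log K}{3}\right).$$

Polynomially many wells fall outside Assumption 2, but we can still determine the order.

**Proposition 3 (Polynomially many wells).** *Let Assumption 1 hold, with $n=0$ and $K=\lceil d^a\rceil$ for fixed $a\ge5$. There are constants $c_1,c_2>0$ such that the optimal recovery probability tends to zero if $L\le c_1\sqrt{d/\log d}$, and tends to one if $L\ge c_2\sqrt{d/\log d}$.*

Both proofs are in Appendix A.6.

## 5 Discussion

In the consensus model, the marginal term of LeaVS can identify the entire parameter from subexponentially many cells. Its value nevertheless grows slowly, as $\sqrt d\,(\log N)^{3/2}$ at best. Within the regime of Theorem 1, the histogram supplies most of the information when $n\ll\sqrt{d\kappa}$, and a vanishing share when $n\gg\sqrt{d\kappa}$.

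**Limitations and assumptions.** All sites have equal effects, the noise level is fixed, and there is one round of screening. The construction requires exactly known abundances. We give no efficient algorithm for maximizing the likelihood. The results are asymptotic, and the neglected terms can be large at practical sequence lengths.

**Future directions.** When $n\log N$ is comparable to $d$, our upper bound still holds, but we do not know whether it is attained. Sequenced cells begin to duplicate each other's information in that regime. Unequal site effects and efficient decoding are also open.

---

# Supplementary Materials

## A Proofs

### A.1 Preliminaries

Implicit constants may depend on $A$, $\sigma$, $\varepsilon$ and the exponent $a$, and $d$ is large. Sections A.1–A.5 use Assumption 1 and

$$\log d=o(L),\qquad L=o(\sqrt d). \tag{1}$$

Sections A.3–A.5 concern the design of Section 3 and also assume $K\ge d^5$.

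For fixed $x$ and uniform $\theta$, the level $g_\theta(x)$ has law $b$. Hence $\mathbb E_\theta P_\theta(u)=b(u)$ for every library. Stirling's formula gives, uniformly over $|u-\mu|=O(\sqrt{dL})$,

$$\log b(u)=-(1+o(1))\frac{(u-\mu)^2}{2s^2}+O(\log d). \tag{2}$$

We evaluate sums over levels using

$$\int_{|z|\le s\sqrt{2k}}\frac12\Big(L-\frac{z^2}{2s^2}\Big)\,dz=s\sqrt{2k}\,\Big(L-\frac k3\Big). \tag{3}$$

We also use Bernstein's inequality. A sum of independent $[0,1]$-valued variables, with total variance at most $\nu$, exceeds its mean by $z$ or more with probability at most $\exp(-z^2/(2\nu+2z/3))$. The same bound holds for the lower tail.

### A.2 A bound for every design

Define $r>0$ by $2\exp(-r^2/(2s^2+2r/3))=e^{-\kappa}d^{-2}$, so that $r=(1+o(1))s\sqrt{2\kappa+4\log d}$. Let

$$\mathcal W=\{u:|u-\mu|\le r+\sqrt d\}.$$

**Lemma 1.** *For every design there is a function $Z=Z(\theta)$, taking at most $M$ values, such that*

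$$\log M\le\sum_{u\in\mathcal W}\log\big(1+d\sqrt{Nb(u)}\big)+O(L^2\log d),$$

$$I(\theta;\mathcal D\mid Z)\le4|\mathcal W|+n\log(N(d+1))+O(1).$$

*Proof.* Call $\theta$ *typical* if $P_\theta(u)\le d^2b(u)$ for all $u$ and the following holds.

- If $K\le N$, the mean of $g_\theta$ under every well lies within $r$ of $\mu$.
- If $K>N$, then $P_\theta\{u:|u-\mu|>r\}\le1/(Nd)$.

A well with site distributions $\beta_j$ has mean $\sum_j\beta_j(\theta_j)$. The summands are independent, lie in $[0,1]$, and have expectation $1/A$, so their total variance is at most $s^2$. Bernstein's inequality and a union bound show that the first condition fails with probability at most $d^{-2}$. By Bernstein's and Markov's inequalities, the second fails with probability at most $1/d$. Markov's inequality also handles the bounds on $P_\theta(u)$. Thus $\theta$ is typical with probability $1-O(1/d)$.

For atypical $\theta$, let $Z$ be a special symbol. For typical $\theta$, it will be a positive vector $(Z_u)_{u=0}^d$ approximating $\lambda_u=NP_\theta(u)$.

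*Step 1: central levels.* For $u\in\mathcal W$, put $Z_u=(\lfloor\sqrt{\lambda_u}\rfloor+1)^2$. This takes at most $1+d\sqrt{Nb(u)}$ values and satisfies $(Z_u-\lambda_u)^2/Z_u\le4$.

*Step 2: outer levels.* We arrange that $0\le Z_u-\lambda_u\le7/d$ for all $u\notin\mathcal W$, using $\exp(O(L^2\log d))$ possibilities in total. If $K>N$, take $Z_u=1/d$.

Suppose $K\le N$. Cover the outer levels by the $O(\log d)$ intervals $\{D<u-\mu-r\le2D\}$ and their reflections about $\mu$, where $D=\sqrt d,2\sqrt d,4\sqrt d,\dots$. Fix one interval. It is at distance at least $D$ from every well mean, and $L=o(D)$.

Consider a well under which $g_\theta$ has variance $\nu$. If $\nu\le D^2/(8L)$, Bernstein's inequality bounds its mass on the interval by $N^{-2}$. Otherwise we use the characteristic function $\chi$ of $g_\theta$ under the well. With $\beta_j=\beta_j(\theta_j)$,

$$|\chi(\omega)|=\prod_j\big(1-4\beta_j(1-\beta_j)\sin^2(\omega/2)\big)^{1/2}\le e^{-2\nu\omega^2/\pi^2}\le N^{-2}\qquad\text{for }9L/D\le|\omega|\le\pi.$$

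Apply Fourier inversion and average over the wells. On the interval, $P_\theta(u)$ is within $N^{-2}$ of

$$\frac1{2\pi}\int_{|\omega|\le9L/D}F(\omega)e^{-i\omega u}\,d\omega,$$

for some function $F$ with $|F|\le1$.

Write $u=u_0+Dz$, where $u_0$ is the left endpoint and $z\in[0,1]$. Replace $e^{-i\omega Dz}$ by its first $k=\lceil30L\rceil$ Taylor terms. The error is at most $(9eL/k)^k\le N^{-2}$. Taking real parts gives a polynomial in $z$ with $k$ coefficients, each of size at most $e^{9L}$.

Round these coefficients to multiples of $N^{-2}/k$. The resulting polynomial $\tilde P$ is one of $e^{O(L^2)}$ possibilities, and it is within $3N^{-2}$ of $P_\theta$ on the interval. Put $Z_u=N(\tilde P(u)+4N^{-2})$. Then $0<Z_u-\lambda_u\le7/N\le7/d$.

*Step 3: activities.* Reveal to the learner all the true levels $u_i=g_\theta(x_i)$, as well as the noise and the design's internal randomness. This can only add information. The last two are independent of the consensus and the sequences.

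For typical $\theta$, let $Q(u)=Z_u/\sum_vZ_v$. Using $\log z\le z-1$ twice,

$$N\,\mathrm{KL}(P_\theta\|Q)\le\sum_u\Big(\lambda_u\log\frac{\lambda_u}{Z_u}+Z_u-\lambda_u\Big)\le\sum_u\frac{(Z_u-\lambda_u)^2}{Z_u}\le4|\mathcal W|+O(1).$$

Mutual information is at most the average divergence to any reference law. Atypical $\theta$ contribute at most $O(1/d)\,H_0=O(1)$. Therefore $I(\theta;u_1,\dots,u_N\mid Z)\le4|\mathcal W|+O(1)$.

*Step 4: sequences.* Given $\theta$, the levels and the earlier observations, a newly sequenced cell $i$ has law $\mathrm p(\,\cdot\mid g_\theta(x)=u_i)$. Its divergence from $\mathrm p$ is

$$\log\frac1{P_\theta(u_i)}\le\log\sum_{i'=1}^N\frac1{P_\theta(u_{i'})}.$$

The sum has expectation at most $N(d+1)$. By Jensen's inequality and the chain rule, each sequenced cell adds at most $\log(N(d+1))$ nats. ∎

For a binary assay, the number of active cells is sufficient for the activities and takes $N+1$ values. Conditioning on a cell's outcome changes $\mathrm p$ by a divergence of at most the log of that outcome's inverse probability. Step 4 then applies with two outcomes in place of $d+1$, which gives the baseline bound of Section 1.

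### A.3 The library separates consensus sequences

The size of the list is Poisson with mean between $m/8-1$ and $m/4$, and $m\ge d^5$. Its total weight has mean $(J+1)/2=o(d)$ and variance less than one. By Chebyshev's inequality, the list is regular with probability $1-O(1/d)$.

**Lemma 2.** *Let $\theta'\ne\theta$ and $|u-\mu|\ge2\sqrt d$. There is a level $\phi(u)$ with $|\phi(u)-\mu|<|u-\mu|$ such that, for uniform $x$,*

$$\mathbb P\big(g_\theta(x)=u,\ g_{\theta'}(x)=\phi(u)\big)\ge b(u)/d^3.$$

*Proof.* Suppose the two consensus sequences differ at $h\ge1$ sites. Condition on $g_\theta(x)=u$. The number $X$ of those sites at which $x$ matches $\theta$ is hypergeometric, with mean $hu/d$ and variance at most $h/4$. Given $X$, the level $G=g_{\theta'}(x)$ has the law of

$$u-X+\mathrm{Binomial}\big(h-X,\tfrac1{A-1}\big).$$

It follows that

$$\mathbb EG-\mu=\rho\,(u-\mu),\qquad \rho=1-\frac{hA}{d(A-1)},\qquad \operatorname{Var}G\le\Big(\frac A{A-1}\Big)^2\frac h4+\frac h4\le h.$$

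Since $A\ge3$, we have $\rho\ge-1/2$, so $1-\rho^2\ge h/(2d)$. As $(u-\mu)^2\ge4d$,

$$\mathbb E\big[(u-\mu)^2-(G-\mu)^2\big]\ge2h-h\ge1.$$

The quantity in brackets is at most $d^2$, so it is positive with probability at least $d^{-2}$. At most $d$ values of $G$ make it positive. Take $\phi(u)$ to be the most likely of them. ∎

Define

$$\mathcal U=\{u:|u-\mu|\ge2\sqrt d,\ b(u)\ge d^42^{-J}\},\qquad \tau_u=d\sqrt{\frac{b(u)}N},\qquad V'=\sum_{u\in\mathcal U}\log\frac{\sqrt{Nb(u)}}{17d^6}.$$

Let $w_\theta(u)$ be the total weight of the listed sequences at level $u$ under $\theta$. Define the set of consensus sequences that the list confuses with $\theta$:

$$\mathcal B=\{\theta':|w_\theta(u)-w_{\theta'}(u)|\le4d\tau_u\text{ for all }u\in\mathcal U\}.$$

**Lemma 3.** *For every $\theta'\ne\theta$, the probability over the list that $\theta'\in\mathcal B$ is at most $e^{-V'}$.*

*Proof.* Let $T_{u,v}$ be the total weight of the listed sequences with $(g_\theta,g_{\theta'})=(u,v)$. By Poisson splitting, these variables are independent. For $u\in\mathcal U$, put $S_u=T_{u,\phi(u)}$, with $\phi$ from Lemma 2.

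Let $\ell$ be the least integer with $2^\ell b(u)\ge d^4$. Then $1\le\ell\le J$ and $2^\ell\le2d^4/b(u)$. The number of sequences from layer $\ell$ that contribute to $S_u$ is Poisson with mean at least $d$. If there is at least one, its weight is an independent summand with density at most $2^\ell$. Hence $S_u$ falls in any fixed interval of length $8d\tau_u$ with probability at most

$$e^{-d}+8d\tau_u\cdot\frac{2d^4}{b(u)}\le\frac{17d^6}{\sqrt{Nb(u)}}. \tag{4}$$

Now condition on all the $T_{u,v}$ other than the $S_u$. For $u\in\mathcal U$,

$$w_\theta(u)-w_{\theta'}(u)=S_u-\sum_{v\in\mathcal U:\ \phi(v)=u}S_v+\text{constant}.$$

Every $v$ in this sum is strictly farther from $\mu$ than $u$ is. Reveal the $S_u$ in decreasing order of $|u-\mu|$. At each step, the condition at $u$ confines the fresh variable $S_u$ to an already determined interval of length $8d\tau_u$. Multiplying the bounds (4) proves the lemma. ∎

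### A.4 Estimating the histogram

**Lemma 4.** *There is an estimate $\hat P$, computed from $y_1,\dots,y_N$, such that $|\hat P(u)-P_\theta(u)|\le\tau_u$ for all $u\in\mathcal U$, with probability $1-O(1/d)$ over the library and the screen.*

*Proof.* We first find a function $\psi$ and a constant $\gamma>0$ such that, for every integer $k$,

$$\mathbb E\,\psi(k+\sigma\xi)=\mathbb I(k=0),\qquad \mathbb E\,\psi(k+\sigma\xi)^2=O(e^{-\gamma|k|}).$$

If $\sigma=0$, take the indicator of zero. Otherwise, let $f$ be the noise density and put $\alpha_k=(f*f)(k)$. Poisson summation gives

$$\sum_k\alpha_ke^{ik\omega}=\sum_le^{-\sigma^2(\omega+2\pi l)^2}>0.$$

This function is entire and periodic, so its reciprocal is analytic in a strip around the real axis. The Fourier coefficients $\zeta_l$ of the reciprocal therefore decay exponentially, and $\sum_l\zeta_l\alpha_{k-l}=\mathbb I(k=0)$. The function $\psi(y)=\sum_l\zeta_lf(y-l)$ decays exponentially and has both properties.

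Set $\hat P(u)=N^{-1}\sum_i\psi(y_i-u)$, which is unbiased for $P_\theta(u)$. The listed sequences are uniform given their number and weights, so the average of $P_\theta$ over libraries is $b$. Thus

$$\mathbb E\big(\hat P(u)-P_\theta(u)\big)^2=O(N^{-1})\sum_kb(u+k)e^{-\gamma|k|}.$$

The sequence $b$ is log-concave, and $b(u\pm1)/b(u)\to1$ uniformly on $\mathcal U$. Hence $b(u+k)\le b(u)e^{\gamma|k|/2}$, and the mean squared error is $O(b(u)/N)$. By Chebyshev's inequality, each level fails with probability $O(d^{-2})$. A union bound finishes the proof. ∎

### A.5 The sequenced cells

From the sequenced cells, the learner can compute

$$\hat{\mathcal T}=\Big\{\theta':\sum_{i\text{ sequenced}}\big(g_{\theta'}(x_i)-\mu\big)\ge nt\Big\}.$$

**Lemma 5.** *Suppose $nL=o(d)$. There are a random set $\mathcal T$ and a random variable $B$, jointly independent of the list given $\theta$, such that*

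$$|\mathcal T|\le e^B,\qquad B\ge H_0-2nL,\qquad \mathbb EB\le H_0-(1-\varepsilon-o(1))\,nL.$$

*With probability $1-O(1/d)$, we have $\theta\in\mathcal T=\hat{\mathcal T}$. If $n=0$, then $B=H_0$.*

*Proof.* For $n=0$, take $\mathcal T=[A]^d$. Suppose $n\ge1$.

By (2) and Bernstein's inequality, a uniform sequence has $g_\theta\ge\mu+t$ with probability $N^{-1+\varepsilon+o(1)}$. Since $\sigma\sqrt L=o(t)$, it passes the gate with probability at least $N^{-1+\varepsilon-o(1)}$. In view of (1), each of the following events has probability $1-O(1/d)$.

- No noise value exceeds $2\sigma\sqrt L$, by a union bound.
- No listed sequence has $g_\theta\ge\mu+t$, since the expected list size is at most $N^{1-2\varepsilon}$.
- At least $n$ cells from the uniform well pass the gate, by Chebyshev's inequality.

Let $x_1^*,\dots,x_n^*$ be the first $n$ gated sequences from the uniform well, extending the stream of cells if necessary. Given $\theta$, they are i.i.d. and independent of the list. Define $\mathcal T$ in the same way as $\hat{\mathcal T}$, using these sequences. On the three events above, they are exactly the sequenced cells, and each has $g_\theta\ge\mu+t$. So $\theta\in\mathcal T=\hat{\mathcal T}$.

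Put $C_{jc}=\#\{i:x^*_{ij}=c\}-n/A$ and $\eta=t/s^2$. The sum defining $\mathcal T$ equals $\sum_jC_{j\theta'_j}$. Chernoff's bound for uniform $\theta'$ gives $|\mathcal T|\le e^B$, where

$$B=H_0-\eta nt+\sum_{j=1}^d\log\Big(\frac1A\sum_{c=1}^Ae^{\eta C_{jc}}\Big).$$

Since $\sum_cC_{jc}=0$, each logarithm is nonnegative. As $\eta nt=2(1-\varepsilon)nL$, we get $B\ge H_0-2nL$. By Taylor's theorem, the $j$th logarithm is at most

$$\frac{\eta^2}{2A}\sum_cC_{jc}^2+\frac43\eta^3\max_c|C_{jc}|^3 .$$

The gate has probability at least $1/N$. Hoeffding's lemma and Jensen's inequality therefore give $|\mathbb E g_\theta(x^*_1)-\mu|\le\sqrt{dL}$. By symmetry among sites and among mismatching letters, each letter has probability $1/A+O(\sqrt{L/d})$ at each site. Using $nL=o(d)$, binomial moments give

$$\mathbb EC_{jc}^2=(1+o(1))\frac{ns^2}d,\qquad \mathbb E|C_{jc}|^3=O(n^{3/2}).$$

Therefore

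$$\mathbb EB\le H_0-\frac{nt^2}{s^2}+(1+o(1))\frac{nt^2}{2s^2}+O\big(nL\sqrt{nL/d}\big)=H_0-(1-\varepsilon-o(1))\,nL.\qquad∎$$

### A.6 Proofs of Theorems 1 and 2 and Proposition 3

**Combining the lemmas.** Assume (1), $K\ge d^5$ and $nL=o(d)$. The learner can compute the candidate set

$$\mathcal C=\{\theta'\in\hat{\mathcal T}:|P_{\theta'}(u)-\hat P(u)|\le\tau_u\text{ for all }u\in\mathcal U\}.$$

For a regular list, $P_\theta-P_{\theta'}=(w_\theta-w_{\theta'})/(2W)$ with $W\le d$. By Lemmas 4 and 5, we have $\theta\in\mathcal C\subseteq\mathcal T\cap\mathcal B$ with probability $1-O(1/d)$. By Lemma 3 and independence, the expected size of $(\mathcal T\cap\mathcal B)\setminus\{\theta\}$, given $(\theta,\mathcal T,B)$, is at most $e^{B-V'}$.

For $n=0$, this yields

$$\mathbb P(\mathcal C\ne\{\theta\})\le O(1/d)+e^{H_0-V'}. \tag{5}$$

For general $n$, the exceptional event contributes $O(1)$ to the posterior entropy. Jensen's inequality then gives

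$$\mathcal H(\theta\mid\text{library},\mathcal D)\le O(1)+\mathbb E\log\big(1+e^{B-V'}\big)\le O(1)+\mathbb E(B-V')_+ . \tag{6}$$

These bounds average over libraries, so each holds for some fixed library.

For the converse, assume only (1). Compare the true joint law with the law under which $\theta$ and $\mathcal D$ are conditionally independent given $Z$, with the same conditional marginals. Their divergence is $I(\theta;\mathcal D\mid Z)$. Under the second law, any estimator succeeds with probability at most $M/A^d$. Data processing applied to the success event gives, whenever $\log M<H_0$,

$$\mathbb P(\hat\theta=\theta)\le\frac{I(\theta;\mathcal D\mid Z)+\log2}{H_0-\log M}. \tag{7}$$

**Evaluating the sums.** Suppose Assumption 2 holds and $V=O(d)$. Since $V\ge\frac23s\sqrt{2\kappa}\,L$, we have $L=O(\sqrt{d/\kappa})$. So (1) holds, as does $K\ge d^5$, and

$$\frac{L^2\log d}{V}=O\Big(\frac{\log d}\kappa\Big)=o(1).$$

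The set $\mathcal W$ has half-width $(1+o(1))s\sqrt{2\kappa}$, so terms of size $O(\log d)$ per level sum to $o(V)$. Lemma 1, (2) and (3) give

$$\log M\le(1+o(1))V,\qquad I(\theta;\mathcal D\mid Z)\le(1+o(1))nL+o(V). \tag{8}$$

The set $\mathcal U$ extends to $(1+o(1))s\sqrt{2\log m}$ on each side of $\mu$. Its missing central levels cost $O(\sqrt d\,L)=o(V)$. Since $(1-2\varepsilon)\kappa\le\log m\le\kappa$,

$$V'=(1+o(1))\,s\sqrt{2\log m}\,\Big(L-\frac{\log m}3\Big)\ge(1-2\varepsilon-o(1))\,V. \tag{9}$$

**Proof of Theorem 2.** Part 2 follows from (7) and (8): the numerator in (7) is $o(d)$, and the denominator is at least $(\delta-o(1))H_0$.

For part 1, discard cells until $N$ is the least integer with $V(N,K)\ge(1+\delta)H_0$. Then $V=O(d)$ and $L=\Omega(d^{1/3})$, so Assumption 2 still holds. Choose $\varepsilon$ with $(1-2\varepsilon)(1+\delta)>1$. By (5) and (9), some library permits recovery with probability tending to one. The maximizer of $\mathcal L_y$, using all the cells, does at least as well. ∎

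**Proof of Theorem 1.** By passing to subsequences, we may treat the cases $V>2H_0$ and $V\le2H_0$ separately. In the first case, $\mathcal I^*\le H_0$ holds trivially. Theorem 2 and Fano's inequality give $\mathcal I^*\ge(1-o(1))H_0$.

In the second case, the upper bound follows from (8) and

$$I(\theta;\mathcal D)\le\min\{H_0,\ \log M+I(\theta;\mathcal D\mid Z)\}.$$

For the lower bound, assume $nL=o(d)$. If $V'\le H_0/2$, then $B\ge V'$ always. By (6) and Lemma 5,

$$\mathcal I^*\ge V'+(1-\varepsilon-o(1))\,nL-O(1).$$

If $V'>H_0/2$, sequence no cells. Then (6) gives $\mathcal I^*\ge\min(H_0,V')-O(1)$, and $nL$ is negligible in comparison. In either event, (9) yields

$$\mathcal I^*\ge(1-2\varepsilon-o(1))\min\{H_0,\ nL+V\}.$$

Let $\varepsilon\to0$. ∎

**Proof of Proposition 3.** The optimal recovery probability is monotone in $N$. It therefore suffices to take $L\sim c\sqrt{d/\log d}$ for a constant $c$, and then (1) holds.

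In Lemma 1, $|\mathcal W|=O(\sqrt{d\log d})$. Thus $\log M=O((c+c^2)d)$ and $I(\theta;\mathcal D\mid Z)=o(d)$. For small enough $c$, the right side of (7) tends to zero.

For the other direction, take $\varepsilon=1/8$. Then $m=K\ge d^5$ and $d^42^{-J}\le16/d$. By the de Moivre–Laplace local estimate, $\mathcal U$ contains every level with $2\sqrt d\le|u-\mu|\le s\sqrt{(\log d)/2}$. There are $\Omega(\sqrt{d\log d})$ such levels. Every term of $V'$ is at least $L/2-O(\log d)$, so $V'=\Omega(cd)$. For large enough $c$, the right side of (5) tends to zero. ∎
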